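# The Exact Complexity of Reconciliation k-Median in Low-Dimensional Metrics of Polynomial Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

The reconciliation k-Median opens exactly k out of n facilities. It minimizes the service cost of a client set C plus λ > 0 times the sum of the distances between the open facilities. We study how fast it can be solved exactly when the facilities form a metric of fixed (Assouad) dimension δ ≥ 1 and polynomial spread. With W = |C|/λ, we give a deterministic algorithm whose running time, up to a factor polynomial in the input length, is

$$n^{O\left(\log n+(W^{\delta}\log n)^{1/(2\delta+1)}\right)}.$$

The bound does not depend on k. For constant λ and N = n + |C| points it is $2^{\tilde O(N^{\delta/(2\delta+1)})}$.

The algorithm rests on a structural result: without looking at the clients, one can compute a list of this size that contains every optimal solution.

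For integer δ, both terms of the exponent are optimal up to constant factors, for W up to a fixed power of n. This is unconditional for the size of the list, and it holds under the Exponential Time Hypothesis for the running time. The lower bounds use general metrics of dimension δ, not subsets of normed spaces.

## 1 Introduction

Clustering can be used to elect a committee. The voters are clients, the candidates are facilities, and a distance measures disagreement. The k-Median chooses k members so that every voter has a close representative. The reconciliation k-Median (Rec.-k-Median) also charges for the disagreement among the members, weighted by a parameter λ.

So far, the reconciliation cost has mostly been treated as an additional obstacle. It couples all pairs of open facilities, so separator arguments do not apply directly, and it can make local search arbitrarily bad. The known constant-factor algorithms replace it by a linear estimate, which turns the problem into exact uncapacitated k-facility location (Exact-k-UFL).

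We show that in low dimension the reconciliation cost is also what makes exact optimization possible. Consider s open facilities in a region of diameter r and dimension δ. Half of them can be closed at a service cost of about |C|·r·s^{−1/δ}, because each has a close neighbour that stays open. On the other hand, moving them as a group by a distance r costs about λs²r less than a linear estimate predicts. The second quantity wins once s exceeds (|C|/λ)^{δ/(2δ+1)}. Hence the clients can only decide about few facilities at each scale, however large k is. We turn this observation into an algorithm and show that it cannot be improved.

### 1.1 Related Work

Ordozgoiti and Gionis [OG19] introduced Rec.-k-Median and proved it NP-hard. Riegel's thesis [Rie], which is our starting point, studies its reduction to Exact-k-UFL and shows that local search with swaps of fixed size has an unbounded locality gap. Spoerhase et al. [SKR+23] give a constant-factor approximation. We know of no earlier subexponential exact algorithm for the problem in fixed dimension.

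For the k-Median, the approximation threshold is 1 + 2/e [Ope26]. Fomin et al. [FGI+22] solve it exactly in time 1.89ⁿ·n^{O(1)} when clients and facilities coincide. Low dimension alone is of limited help. Cohen-Addad et al. [CMRR18] show that, under the Exponential Time Hypothesis (ETH), there is no f(k)·n^{o(k)} algorithm even in four-dimensional Euclidean space.

Without clients, Rec.-k-Median asks for k points of minimum average distance. Bender et al. [BBD+08] give a polynomial-time approximation scheme for Manhattan distances in fixed dimension. Following Fekete and Meijer [FM03], they guess the coarse distribution of the solution and then choose points by a linear criterion. Our steps of guessing and sorting are a multi-scale version of this idea. Demaine et al. [DFR+11] solve the problem exactly on the full planar grid. The case of a single facility in our equation (1) is their Lemma 1.

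### 1.2 Our Results

Let the facilities have fixed dimension δ and spread Δ, let W = |C|/λ, and let τ be about (W^δ log Δ)^{1/(2δ+1)}.

First, we compute a list of Δ^{O(log n+τ)} sets that contains every optimal solution (Theorem 9). The list depends on the clients only through an upper bound on their number. The clients may lie in an arbitrary metric, and opening costs are allowed. Evaluating the list solves Rec.-k-Median exactly.

For polynomial spread, the time is quasi-polynomial if W is polylogarithmic, and subexponential if λ is constant (Corollary 10). For constant λ and N points, it is $2^{\tilde O(N^{2/5})}$ in the plane and $2^{\tilde O(N^{3/7})}$ in three dimensions.

Second, we prove matching lower bounds for polynomial spread and every integer δ ≥ 1 (Theorem 14). They hold for λ = 1 and without opening costs. They match the exponent up to a constant factor, including its logarithms.

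## 2 Definitions

We consider a metric d on a set F of n facilities and a set C of clients. Different facilities have positive distance, while clients may share a position. Distances are given as a table of rational numbers. For real distances, our time bounds count arithmetic operations and comparisons.

**Definition 1 (Rec.-k-Median with opening costs).** Given k ≤ n, λ > 0 and opening costs f_x, find S ⊆ F with |S| = k that minimizes

$$\mathrm{cost}(S)=\sum_{j\in C}\min_{x\in S}d(j,x)+\lambda\sum_{\{x,y\}\subseteq S}d(x,y)+\sum_{x\in S}f_x .$$

The first term is the service cost cost_s(S), and the second is the reconciliation cost. The usual Rec.-k-Median is the case f = 0. We assume k ≥ 2, as k = 1 is trivial.

**Definition 2 (Dimension and spread).** The facilities have *dimension* δ ≥ 1 with constant κ ≥ 1 if the following holds for all D > 0 and t ≥ 1: every subset of F of diameter at most D can be partitioned into at most κt^δ parts of diameter at most D/t. The *spread* is the ratio of the largest to the smallest distance between different facilities.

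This is the Assouad dimension. Subsets of a δ-dimensional normed space have dimension δ, and every doubling metric has constant dimension. We treat δ and κ as constants.

We scale the instance so that the smallest distance between facilities is 1, and we let Δ ≥ 2 bound the largest. For a number W ≥ |C|/λ we denote

$$L=\lceil\log_2\Delta\rceil,\qquad \tau=1+\left\lfloor (W^{\delta}L)^{1/(2\delta+1)}\right\rfloor .$$

Definition 2 with t = 2Δ gives log n = O(L). Finally, Ball(z,r) is the set of facilities within distance r of z, the symbol ⊕ denotes symmetric difference, and [t] = {1, …, t}.

## 3 An Exact Algorithm for Rec.-k-Median

Throughout this section, O is an arbitrary fixed optimal solution. The algorithm maintains a set that differs from O only inside a ball, and it halves the radius of this ball in every round.

### 3.1 Exchanging Groups of Facilities

The *potential* of a facility x is

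$$p(x)=f_x/\lambda+\sum_{o\in O}d(x,o).$$

Suppose that we replace A ⊆ O by a set B ⊆ F − O of the same size. The sum of the reconciliation and opening costs changes by λ times

$$\sum_{b\in B}p(b)-\sum_{a\in A}p(a)-\Bigg(\sum_{a\in A,\,b\in B}d(a,b)-\sum_{\{a,a'\}\subseteq A}d(a,a')-\sum_{\{b,b'\}\subseteq B}d(b,b')\Bigg).\tag{1}$$

**Lemma 3.** Let A ⊆ O, B ⊆ F − O, r > 0, K ≥ 1 and μ ≥ 0. Suppose that A ∪ B has diameter at most Kr, and that all a ∈ A and b ∈ B satisfy d(a,b) ≥ r and p(b) − p(a) ≤ μ. Then

$$\min(|A|,|B|)=O\big(K^{\delta}(\mu/r+\tau)\big).$$

*Proof.* Partition both sets into O(K^δ) parts of diameter at most r/2, and keep a largest part of each. It remains to show s = O(μ/r + τ) when |A| = |B| = s and both sets have diameter at most r/2. We may assume s ≥ 2κ.

Let t = (s/2κ)^{1/δ}, and partition A into at most s/2 parts of diameter at most r/(2t). Leave one facility of every part open. Exchange the other s′ ≥ s/2 facilities of A for s′ facilities of B.

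The service cost of each client grows by at most r/(2t). The bracket in (1) is at least s′²r − s′²r/2. Since O is optimal,

$$0\le s'\mu-s'^2r/2+Wr/(2t).$$

Hence s′ ≤ 4μ/r or s′² ≤ 2W/t. In the second case s^{2+1/δ} = O(W), so s = O(τ). ∎

For x ∈ O, let ℓ(x) = (cost_s(O − x) − cost_s(O))/λ be its *removal loss*. Applying (1) to a single exchange gives

$$p(a)-p(b)\le \ell(a)\qquad\text{for all }a\in O,\ b\in F-O.\tag{2}$$

**Lemma 4.** Let H₁, …, H_P be disjoint subsets of O, where P = O(L). Suppose that each H_i lies in a ball of radius R_i, and that ℓ(x) > τR_i for all x ∈ H_i. Then Σ|H_i| = O(L + τ).

*Proof.* Assign every client to a closest facility of O. Let ν_x be the number of clients of x divided by λ. Then Σν_x ≤ W, and ℓ(x) ≤ ν_x·d(x,x′) for every other facility x′ ∈ O.

Let h_i = |H_i|. The sets with h_i < 2κ contribute O(L) in total. Every other H_i can be partitioned into at most h_i/2 parts of diameter O(R_i·h_i^{−1/δ}). At least h_i/2 of its facilities share their part with another facility, and each of these has ν_x = Ω(τ·h_i^{1/δ}).

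Summing over these sets gives Σh_i^{1+1/δ} = O(W/τ). By Hölder's inequality and W^δL ≤ τ^{2δ+1}, they contribute

$$O\big(L^{1/(\delta+1)}(W/\tau)^{\delta/(\delta+1)}\big)=O(\tau).\qquad∎$$

### 3.2 The Algorithm

The current set may differ from O in many facilities, provided that they become sparse away from one centre.

**Definition 5 (Thin set).** A set X ⊆ F is *(z,R)-thin* if X ⊆ Ball(z,R) and

$$|X-\mathrm{Ball}(z,r)|\le\tau(R/r)^{2/3}\qquad\text{for all }r>0.$$

Subsets of thin sets are thin. The next lemma shows that a thin difference leaves only polynomially many possibilities for the potential, up to a small error.

**Lemma 6.** Fix ε > 0. Given S ⊆ F, z ∈ F and R > 0, one can compute in polynomial time a family of n^{O(1)} functions p̃ on F with the following property. If S ⊕ O is (z,R)-thin, then for one of them the error e = p̃ − p satisfies

$$|e(x)-e(y)|\le\varepsilon\tau R^{2/3}d(x,y)^{1/3}\qquad\text{for all }x,y\in F.\tag{3}$$

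*Proof.* Let X = S ⊕ O. Set σ_u = 1 for u ∈ O − S and σ_u = −1 for u ∈ S − O. Then

$$p(x)=f_x/\lambda+\sum_{s\in S}d(x,s)+\sum_{u\in X}\sigma_u\,d(x,u).$$

We obtain p̃ by moving each u in the last sum to a point ũ. Let γ ∈ (0,1) be a small constant, and let J be the least integer with 2^{2J/3} ≥ n/γ. The points of X in Ball(z, R2^{−J}) are moved to z.

For 0 ≤ j < J, ring j consists of the points of X whose distance to z lies in (R2^{−j−1}, R2^{−j}]. It has at most m_j = 2τ·2^{2j/3} points. Greedily choose a net of Ball(z, R2^{−j}) with covering radius γR2^{−j}. It has at most q = O(γ^{−δ}) points.

Group the points of ring j by their closest net point and by their sign, and let g_j = ⌈γm_j/(2q)⌉. From each group, move the largest possible multiple of g_j points to the net point, and move the remaining points to z. At most γm_j points of the ring are moved to z in this way.

For each of the at most 2q groups, the multiple has at most 2q/γ + 1 possible values. The signed number of points at z is then determined by Σσ_u = k − |S|. So there are 2^{O(J)} = n^{O(1)} possible functions, and we enumerate all of them.

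To bound the error, let ρ = d(x,y). The triangle inequality gives

$$|e(x)-e(y)|\le2\sum_{u\in X}\min\big(d(u,\tilde u),\rho\big).$$

The innermost points contribute at most n(R2^{−J})^{2/3}ρ^{1/3} ≤ γR^{2/3}ρ^{1/3} to this sum. Ring j contributes at most

$$m_j\min(\gamma R2^{-j},\rho)+\gamma m_j\min(R2^{-j},\rho).$$

For every a > 0, splitting the series at 2^j = a/ρ shows that

$$\sum_{j\ge0}2^{2j/3}\min(a2^{-j},\rho)=O(a^{2/3}\rho^{1/3}).$$

The error is therefore at most an absolute constant times γ^{2/3}τR^{2/3}ρ^{1/3}. A sufficiently small γ gives (3). ∎

The algorithm branches over all choices listed below. The constants ε, η, c₂ and c₃ are fixed in Section 3.3, and c₄ is the constant of Lemma 4. A branch ends when one of its steps cannot be carried out.

A state is a tuple (S, H, z, R). Initially S = H = ∅, z is any facility and R = Δk². One round consists of five phases.

1. **Fixing phase.** Choose H′ ⊆ Ball(z,R) − H with |H ∪ H′| ≤ c₄(L + τ). Add H′ to both H and S, and let U = Ball(z,R) − H.

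2. **Guessing phase.** Choose a function p̃ from the family that Lemma 6 gives for (S, z, R).

3. **Sorting phase.** Let S̃ consist of S − U and the k − |S − U| facilities of U with the smallest values of p̃.

4. **Output phase.** Output all sets that arise from S̃ by exchanging at most c₃τ facilities. Stop if R < 1.

5. **Correction phase.** Let θ be the largest value of p̃ on S̃ ∩ U. Choose z′ ∈ F and let
$$Y=\{x\in U:\ d(x,z')>\eta R,\ |\tilde p(x)-\theta|\le2\tau R\}.$$
If |Y| ≤ 2c₂τ, choose Y′ ⊆ Y and continue with the state (S̃ ⊕ Y′, H, z′, R/2).

There are at most P = O(L) rounds on every branch.

### 3.3 Analysis of a Round

A state is *valid* if H ⊆ S ∩ O and S ⊕ O is (z,R)-thin. Consider a round that starts in a valid state and makes the following two choices.

- H′ consists of all x ∈ (O ∩ Ball(z,R)) − H with ℓ(x) > τR.
- p̃ satisfies (3), where ε ≤ 1/2.

After the fixing phase the state is still valid, and S agrees with O outside U. Hence the sorting phase can be carried out. The sets

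$$A=O-\tilde S,\qquad B=\tilde S-O$$

lie in U and have the same size m. All a ∈ A and b ∈ B satisfy p̃(b) ≤ p̃(a). By (3),

$$p(b)-p(a)\le\varepsilon\tau R^{2/3}d(a,b)^{1/3}.\tag{4}$$

We first show that A ∪ B is concentrated around one point. Define

$$g(r)=\tau\big(\varepsilon(R/r)^{2/3}+1/\varepsilon\big).$$

**Lemma 7.** There are a constant c₁ ≥ 1, independent of ε, and a facility z′ such that

$$|(A\cup B)-\mathrm{Ball}(z',r)|\le c_1\,g(r)\qquad\text{for all }r>0.$$

*Proof.* We may assume m > 0. No constant in this proof depends on ε. We begin with a claim that holds for a sufficiently large constant c₀.

> Let y ∈ A ∪ B. If Ball(y,r) contains more than c₀g(r) points of one of the sets A and B, then for every r′ ≥ 2r at most c₀g(r′) points of the other set lie outside Ball(y,r′).

For D = 2^i·r′ with i ≥ 0, consider the ring of points of the other set whose distance to y lies in (D, 2D]. These points have distance at least D/2 from the points in Ball(y,r). The two groups together have diameter at most 4D.

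By (4) and Lemma 3, the smaller of the two groups has size

$$O\big(\varepsilon\tau(R/D)^{2/3}+\tau\big)=O(g(r)).$$

For large c₀, the group in Ball(y,r) exceeds this bound. So the bound applies to the ring.

Rings with D ≥ 2R are empty. With u = R/r′, the number of non-empty rings is therefore O(u^{1/3}), and u^{1/3} ≤ εu^{2/3} + 1/ε. Summing over the rings gives O(g(r′)) points, which proves the claim.

Now call a ball *crowded* if its centre lies in A ∪ B, its radius r is an integer power of two, and it contains more than 2c₀g(r) points of A or more than 2c₀g(r) points of B. If no ball is crowded, then m ≤ 2c₀g(2R), and z′ = z satisfies the lemma.

Otherwise, let Ball(z′,r₀) be a crowded ball of minimum radius. It exists because g(r) tends to infinity as r tends to 0. The two cases are symmetric, so suppose that it is crowded with points of A. Then m > 2c₀g(r₀).

By the claim, at most c₀g(r) points of B lie outside Ball(z′,r), for every r ≥ 2r₀. In particular, Ball(z′,2r₀) contains more than c₀g(2r₀) points of B. A second application of the claim gives the same bound for A and every r ≥ 4r₀.

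It remains to treat r < 4r₀. Partition B ∩ Ball(z′,2r₀) into O(1) parts of diameter at most r₀/2. By the minimality of r₀, each part has at most 2c₀g(r₀/2) points. Hence m = O(g(r₀/2)) = O(g(4r₀)), which is O(g(r)) for all r < 4r₀. ∎

We now fix ε = 1/(4c₁) and η = (ε/(4c₁))^{3/2}. For r ≤ ηR we then have

$$c_1g(r)\le\tfrac12\,\tau(R/r)^{2/3}\le\tau\big(R/(2r)\big)^{2/3}.$$

Since η ≤ 1/2, it follows that

$$(A\cup B)\cap\mathrm{Ball}(z',\eta R)\ \text{ is }(z',R/2)\text{-thin}.\tag{5}$$

The remaining errors have to be corrected. Choosing them among all facilities would cost a factor n^{Θ(τ)} in every round. The next lemma reduces this factor to 2^{O(τ)}.

**Lemma 8.** There are constants c₂ and c₃ with the following property. If m > c₃τ and z′ is the facility of Lemma 7, then |Y| ≤ 2c₂τ, and Y contains all points of A ∪ B outside Ball(z′,ηR).

*Proof.* By (3), the values of e on U differ by at most τR.

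Let a ∈ A and b ∈ B. As a was not fixed, ℓ(a) ≤ τR. By (2) we get p̃(a) − p̃(b) ≤ 2τR. We also have p̃(b) ≤ θ ≤ p̃(a). So every point of A ∪ B has a value within 2τR of θ, which proves the second statement.

Let A₀ and B₀ be the parts of A and B in Ball(z′,ηR/2). By Lemma 7, both have at least m − O(τ) points. Their points have distance at least ηR/2 from Y. Moreover, the values of p on Y ∪ A ∪ B differ by at most 5τR.

Apply Lemma 3 with r = ηR/2, K = 4/η and μ = 5τR to the pairs (Y ∩ O, B₀) and (A₀, Y − O). For a constant c₂, this gives

$$\min(|Y\cap O|,|B_0|)\le c_2\tau,\qquad\min(|A_0|,|Y-O|)\le c_2\tau .$$

Choose c₃ so large that m > c₃τ implies |A₀| > c₂τ and |B₀| > c₂τ. Then both parts of Y have at most c₂τ points. ∎

**Theorem 9.** Let the facilities have fixed dimension δ and spread at most Δ, and let λ > 0. From the facility metric, k, λ, f and W alone, one can compute a list of Δ^{O(log n+τ)} sets of size k. It contains every optimal solution for every client set with |C| ≤ λW. The list, and from it an optimal solution, can be computed deterministically in time Δ^{O(log n+τ)} times a polynomial in the input length.

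*Proof.* The initial state is valid. Indeed, no facility lies outside Ball(z,Δ), and τ(R/r)^{2/3} ≥ k for r < Δ.

Follow the branch that makes the choices of this section in every round. By Lemma 4, it never exceeds the budget of the fixing phase.

If m ≤ c₃τ in some round, the output phase produces O. Otherwise, choose z′ as in Lemma 7 and Y′ = (A ∪ B) − Ball(z′,ηR). Lemma 8 allows this choice, and the next state is valid by (5). Once R < 1, the set U has at most one point, so m = 0. Thus O is in the list.

It remains to count the branches.

- Over all rounds, the fixing phases choose at most h = c₄(L + τ) facilities. This can be done in at most n^h·2^{h+P} = n^{O(L+τ)} ways.
- Each of the O(L) rounds has n^{O(1)}·2^{O(τ)} further choices.
- Each output phase produces n^{O(τ)} sets.

Since log n = O(L), the product is 2^{O(L(log n+τ))}. The clients are only needed to evaluate the sets in the list. ∎

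**Corollary 10.** Let the facilities have fixed dimension δ. Up to a factor polynomial in the input length, Rec.-k-Median can be solved exactly within the following times.

(a) $n^{O(\log n+(W^\delta\log n)^{1/(2\delta+1)})}$, if Δ = n^{O(1)}.

(b) $2^{O\left(N^{\delta/(2\delta+1)}(\log N)^{1+1/(2\delta+1)}\right)}$, where N = n + |C|, if λ is at least a positive constant and Δ = N^{O(1)}.

## 4 Lower Bounds for Rec.-k-Median

Under ETH, 3-colouring of graphs with v vertices cannot be solved in time 2^{o(v)} [IPZ01]. We use the standard method of splitting the vertices into groups.

Every group has β vertices, and we number its colourings from 1 to Z = 3^β. Colourings of two different groups are *compatible* if together they colour the subgraph on these two groups properly. With at least two groups, the proper colourings of the graph are exactly the pairwise compatible selections of one colouring per group.

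Both constructions have λ = 1 and no opening costs. Both consist of *legs* at geometrically growing scales.

**Lemma 11.** Let F be a disjoint union of legs F_i, and let R_{i+1} ≥ 2R_i. Suppose that each F_i has diameter O(R_i) and embeds into ℝ^δ with constant distortion. Suppose also that points of different legs F_i and F_j have distance Θ(R_i + R_j). Then F has dimension δ, with a constant κ that depends only on δ and on the constants in these assumptions.

*Proof.* Take a subset of diameter at most D, and let t ≥ 1. If the subset lies in one leg, the claim is clear. Otherwise, every leg that it meets has R_i = O(D).

For a small constant c, the legs with R_i ≤ cD/t together form one part of diameter at most D/t. Every other leg needs O((tR_i/D)^δ) parts. These numbers grow geometrically and sum to O(t^δ). ∎

### 4.1 Instances with Clients

**Lemma 12.** Let δ ≥ 1, β ≥ 3 and 1 ≤ q ≤ 2^β be integers. From a graph with v = q^δβ² vertices, one can construct in time 2^{O(β)} an instance of dimension δ with

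$$n=q^\delta\beta3^\beta,\qquad\Delta=2^{\Theta(\beta)},\qquad|C|=7q^{2\delta+1}\beta^2 .$$

Its optimal cost tells whether the graph is 3-colourable. For the graph without edges, it has 3^v optimal solutions.

*Proof.* Let h = q^δ and k = hβ. There are k *regions* (i,w), with i ∈ [β] and w ∈ [q]^δ. Each region stands for one group of vertices, and the h regions with first entry i form leg i.

Set R_i = 2^i·qkZ, and define a metric ρ on the regions by

$$\rho\big((i,w),(i,w')\big)=\frac{R_i}{q}\|w-w'\|_\infty,\qquad\rho\big((i,w),(j,w')\big)=R_i+R_j\quad(i\ne j).$$

Region u contains one facility (u,a) for every colouring a ∈ [Z]. Inside a region, let d((u,a),(u,a′)) = |a − a′|. For u ≠ u′, let

$$d\big((u,a),(u',a')\big)=\rho(u,u')+\begin{cases}1&\text{if }a\text{ and }a'\text{ are compatible,}\\2&\text{otherwise.}\end{cases}$$

This is a metric. For three different regions, the triangle inequality follows from that of ρ and from 2 ≤ 1 + 1. Replacing a facility by another one in its region changes its distances to other regions by at most 1. Finally, distances inside a region are smaller than all distances between regions.

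The map ((i,w),a) ↦ (R_i/q)·w + a·e₁ embeds leg i into ℝ^δ with constant distortion, so Lemma 11 applies.

For every region u we add 7kq clients, each at distance Z + ρ(u,u′) from all facilities of region u′. Such a client j satisfies |d(j,x) − d(j,y)| ≤ d(x,y) ≤ d(j,x) + d(j,y) for all facilities x and y. Hence the distances extend to a metric by shortest paths.

Let Γ be the sum of ρ over all pairs of regions. A solution with exactly one facility in every region costs

$$|C|\,Z+\Gamma+\binom k2+(\text{number of incompatible pairs})\ <\ |C|\,Z+\Gamma+k^2.\tag{6}$$

We show that every other solution is more expensive. Suppose that it opens c_i facilities in leg i and leaves e_i regions of this leg empty. Let E = Σe_iR_i. Some region is empty, so E ≥ R₁ ≥ k.

The clients of an empty region in leg i each pay at least R_i/q more. So the service cost is at least |C|Z + 7kE.

The reconciliation cost is at least the sum of ρ over the pairs of open facilities. We compare this sum with Γ.

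- Pairs inside leg i lose at most e_i·h·R_i. Over all legs, this is at most kE.
- Pairs from different legs contribute ΣR_i·c_i(k − c_i), while in Γ they contribute ΣR_i·h(k − h).
- If c_i ≤ k − h, then c_i(k − c_i) ≥ h(k − h) − e_i·k, because c_i ≥ h − e_i. These legs lose at most kE in total.
- At most one leg i has c_i > k − h, and it loses at most hkR_i. In that case, take two other legs whose indices differ from i by at most 2. Together they hold fewer than h open facilities, so more than h of their regions are empty. Therefore hR_i ≤ 4E, and the loss is at most 4kE.

The reconciliation cost is thus at least Γ − 6kE. The total cost is at least |C|Z + Γ + k², which exceeds (6).

Consequently, the optimal solutions open one facility per region and minimize the number of incompatible pairs. Both remaining statements follow from (6). ∎

### 4.2 Instances without Clients

Without clients, nothing forces a solution to open one facility per leg. We instead encode a colouring by the *number* of open facilities in a leg.

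**Lemma 13.** Let β ≥ 2. From a graph with v = β² vertices, one can construct in time 2^{O(β)} an instance of dimension 1 without clients, with n = 2^{Θ(β)} and Δ = 2^{Θ(β)}. Its optimal cost tells whether the graph is 3-colourable. For the graph without edges, it has 3^v optimal solutions.

*Proof.* Let k₀ = βZ, and let R_i = 2^i·4k₀² for 0 ≤ i ≤ β. Each leg i ∈ [β] stands for one group and has the facilities (i,a) with a ∈ [Z]. Leg 0 has the facilities (0,a) with a ∈ [k₀]. The *height* of (i,a) is r(i,a) = R_i − a, which is at least R_i/2.

A last leg consists of Q = 2k₀R_β *anchors*. We set k = Q + k₀.

We first define a base metric. Two facilities with heights r and r′ have base distance |r − r′| if they lie in the same leg, and r + r′ otherwise. The anchors lie on a line with unit spacing, at base distance 10Q from all other facilities.

The actual distance between different facilities is their base distance plus 6 + π, where the perturbation π lies in [−2,2]. The added terms lie in [4,8], so this is a metric. It has dimension 1 by Lemma 11, with R_{β+1} = Q.

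For 1 ≤ i < j ≤ β, let φ_ij(a,b) = −1 if a, b ≥ 1 are compatible colourings of groups i and j. Let φ_ij(a,b) = 0 in all other cases, including a = 0 or b = 0. The perturbation between (i,a) and (j,b) is

$$\varphi_{ij}(a,b)-\varphi_{ij}(a-1,b)-\varphi_{ij}(a,b-1)+\varphi_{ij}(a-1,b-1).$$

The perturbation between an anchor and (i,a) is w(i,a)/Q, where

$$w(i,a)=\big(2(a-1)-(k_0-1)\big)\,r(i,a).$$

All other perturbations are zero.

Every optimal solution opens all anchors. To see this, note that there are only 2k₀ ≤ Q/10 other facilities, so at least Q − k₀ anchors are open. An open non-anchor therefore pays at least 10Q(Q − k₀) ≥ 9Q². A closed anchor would pay at most Q(Q + 6) + 2k₀(10Q + 8) ≤ 3Q² in its place.

Let T be the set of the k₀ open non-anchors. Their base distances sum to (k₀ − 1) times the sum of their heights, minus twice the smaller height of every pair in a common leg. The anchors add a constant and Σ_T w(i,a). Up to a constant that does not depend on T, the cost is therefore

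$$\sum_{(i,a)\in T}2\,r(i,a)\cdot\big|\{a'<a:(i,a')\notin T\}\big|\ +\sum_{\{x,y\}\subseteq T}\pi(x,y).$$

The first sum is zero if T contains an initial segment of every leg and nothing else. Otherwise it is at least 4k₀². The second sum has absolute value less than k₀². Hence an optimal T consists of initial segments.

Any lengths t₁, …, t_β ∈ {0, …, Z} can be completed in exactly one way by an initial segment of leg 0. For these segments, the second sum telescopes to Σ_{i<j} φ_ij(t_i,t_j). This equals −β(β − 1)/2, its least possible value, exactly when t₁, …, t_β are pairwise compatible colourings. ∎

**Theorem 14.** Fix an integer δ ≥ 1. Consider instances of dimension δ and spread n^{O(1)}, with λ = 1 and no opening costs, and let W = |C|.

(a) Unless ETH fails, they cannot be solved in time n^{o(log n)}, even without clients. Some instances without clients have n^{Ω(log n)} optimal solutions.

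(b) Let q(β) be a non-decreasing, polynomial-time computable integer function with q(1) = 1 and q(β + 1) ≤ 2q(β). Restrict the instances to those with log n = Θ(β) and W = Θ(q(β)^{2δ+1}β²). Unless ETH fails, they cannot be solved in time n^{o(τ)}. Some of them have n^{Ω(τ)} optimal solutions.

(c) Unless ETH fails, the O in Corollary 10(b) cannot be replaced by o.

*Proof.* For (a), pad the graph with isolated vertices to β² = O(v) vertices and apply Lemma 13. Then log² n = Θ(v). A metric of dimension 1 also has dimension δ.

For (b), choose the least β ≥ 3 with q(β)^δβ² ≥ v. Padding to this size multiplies v by at most a constant. Apply Lemma 12 with q = q(β). Then L = Θ(β), log n = Θ(β) and

$$\tau=\Theta\Big(\big((q^{2\delta+1}\beta^2)^{\delta}\beta\big)^{1/(2\delta+1)}\Big)=\Theta(q^\delta\beta).$$

Hence τ log n = Θ(v).

In both cases the reduction takes time 2^{O(β)} = 2^{o(v)}. So the stated running times would solve 3-colouring in time 2^{o(v)}. The graph without edges gives the numbers of optimal solutions.

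For (c), take q(β) = 2^{β−1} in (b). Then n = O(|C|), so N = Θ(q^{2δ+1}β²) and log N = Θ(β). The exponent in Corollary 10(b) is Θ(q^δβ²) = Θ(v). ∎

For W = O(log² n) we have τ = O(log n), so part (a) matches Theorem 9. Part (b) covers the growth rates of W from log² n up to a fixed power of n.

## 5 Conclusion

We determined the exact complexity of Rec.-k-Median in metrics of fixed integer dimension δ and polynomial spread, assuming ETH and for |C|/λ up to a fixed power of n. Up to a constant factor, the optimal exponent of n is

$$\log n+\big((|C|/\lambda)^{\delta}\log n\big)^{1/(2\delta+1)}.$$

The same exponent describes, unconditionally, the largest possible number of committees that are optimal for some electorate of the given size. It does not depend on the size of the committee.

Our lower bounds perturb individual distances. They leave open whether the term involving |C|/λ can be reduced when facilities and clients all lie in ℝ^δ. It would also be interesting to determine the exponent under capacities, where the clients of a closed facility cannot simply move to its neighbour.

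## References

[BBD+08] M. A. Bender, D. P. Bunde, E. D. Demaine, S. P. Fekete, V. J. Leung, H. Meijer, C. A. Phillips. Communication-aware processor allocation for supercomputers: Finding point sets of small average distance. *Algorithmica* 50(2):279–298, 2008.

[CMRR18] V. Cohen-Addad, A. de Mesmay, E. Rotenberg, A. Roytman. The bane of low-dimensionality clustering. SODA 2018. arXiv:1711.01171.

[DFR+11] E. D. Demaine, S. P. Fekete, G. Rote, N. Schweer, D. Schymura, M. Zelke. Integer point sets minimizing average pairwise L₁ distance: What is the optimal shape of a town? *Computational Geometry* 44(2), 2011. arXiv:1009.5628.

[FGI+22] F. V. Fomin, P. A. Golovach, T. Inamdar, N. Purohit, S. Saurabh. Exact exponential algorithms for clustering problems. arXiv:2208.06847, 2022.

[FM03] S. P. Fekete, H. Meijer. Maximum dispersion and geometric maximum weight cliques. *Algorithmica* 38, 2003.

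[IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4):512–530, 2001.

[OG19] B. Ordozgoiti, A. Gionis. Reconciliation k-median: Clustering with non-polarized representatives. WWW 2019. arXiv:1902.10419.

[Ope26] OpenAI. The approximation threshold for metric k-median. Preprint, 2026.

[Rie] B. Riegel. Bachelor's thesis on reconciliation k-median and exact uncapacitated k-facility location. University of Würzburg.

[SKR+23] J. Spoerhase, K. Khodamoradi, B. Riegel, B. Ordozgoiti, A. Gionis. A constant-factor approximation algorithm for reconciliation k-median. AISTATS 2023, PMLR 206:1719–1746.
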